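\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\kl}{kl}

\title{A Short Proof of the Transition Tensor Error Bound for
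Autoregressive Multilayer Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Xu and Yu (2026) bound the Frobenius error of an online spectral
estimator of the transition probabilities in the stationary autoregressive
multilayer stochastic block model. We give a short, self-contained proof of a
slightly stronger bound. It needs one algebraic identity for a two-state Markov
chain, scalar concentration inequalities and elementary linear algebra. When
the subspaces are computed by ordinary PCA, the bound holds with no added
hypothesis. For heteroskedastic PCA, used in the original algorithm, it holds
with logarithmically many iterations under an incoherence condition on which
the original proof also relies. This condition is automatic once the numbers of
nodes and layers exceed a constant, and we show that the bound is false without
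it. We also show that the non-stationary version of the bound cannot hold for
any estimator, and we prove a corrected version by the same argument.
\end{abstract}

\section{Introduction}

A dynamic multilayer network records $L$ kinds of relations among $n$ nodes at
successive times. In the first-order autoregressive multilayer stochastic block
model (AR(1)-MSBM) of \citet{wxy}, every edge is a two-state Markov chain. Its
probabilities of forming and dissolving depend on its layer and on the
communities of its endpoints, and they make up two low-rank tensors $\bT$ and
$\bD$.

\citet{wxy} estimate these tensors edge by edge and project the result onto
estimated singular subspaces. Their main theorem (Theorem~1 there) bounds the
error after $t$ observations by a stochastic term, a bias term $n\sqrt L/t$ and
two higher-order terms. The purpose of this paper is to prove that bound simply.

The idea is that the bias term pays for everything that is quadratic in the
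noise. The assumptions force all non-zero singular values of the signal to be
of order $\lambda=n\sqrt L$. The edgewise error $\bE$ has
$\|\bE\|_\F^2$ of order $\lambda^2/t$. Even the crudest bound on the quadratic
terms, $\|\bE\|_\F^2/\lambda$, is therefore of order $\lambda/t$, the size of
the bias. The linear terms are projections of $\bE$ onto a few
\emph{non-random} subspaces of dimension $O(n+L)$. A single concentration
bound, for the norm of a fixed projection, controls both kinds of terms.

\subsection{Related literature}

\noindent\textbf{Autoregressive networks.}
The single-layer model is due to \citet{jiang}. They prove the $O(1/t)$ bias
bound and analyze spectral clustering through the Frobenius error of a squared
Laplacian, much as we treat Gram matrices below. The only earlier proof of the
multilayer bound that we know is that of \citet{wxy}. It combines this bias
bound with the Bernstein inequality for mixing sequences \citep{mpr}, the
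matrix Bernstein inequality, the robust $\sin\Theta$ theorem of \citet{zcw} and
a bound of \citet{han} that is uniform over tensors of low Tucker rank. We
invoke none of these five results.

\medskip\noindent\textbf{Transition frequencies.}
The use of martingales for transition counts is classical; see \citet{bill}
and, for finite samples, \citet{wk}. Our identity \eqref{eq-key} combines it
with the device of \citet{hr}, who express the bias of a ratio through its
covariance with its own denominator.

\medskip\noindent\textbf{Spectral methods.}
With ordinary PCA the refinement step is the truncated higher-order SVD of
\citet{ddv}. Heteroskedastic PCA (H-PCA) is due to \citet{zcw}.
Lemma~\ref{lem-pca} is a bound of the type of \citet{dk} together with a
version of Theorem~3 of \citet{zcw}. We prove it in full, and the plan of
showing that the iteration contracts is theirs. Expanding a truncated SVD into
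a linear term and a quadratic remainder is also standard; see \citet{vcr}.

\medskip\noindent\textbf{Non-stationary online learning.}
The window rule of \citet{wxy} comes from \citet{hw}. Our analysis of it is the
usual one for the method of \citet{lepski}.

\subsection{List of contributions}

Firstly, we prove the stationary bound (Theorem~\ref{thm-stat}) from three
short lemmas. The higher-order terms disappear, and the logarithm enters
additively rather than as a factor.

Secondly, we show that the original statement needs a qualification. Its proof
applies a theorem on H-PCA that requires incoherence, and without incoherence
the statement fails (Proposition~\ref{prop-hpca}). Ordinary PCA attains the
bound in all cases.

Lastly, we show that the non-stationary bound, Theorem~4 of \citet{wxy}, is
unattainable (Proposition~\ref{prop-drift}), and we prove it with a drift term
added (Theorem~\ref{thm-non}).

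\subsection{Notation and organization}

Let $[p]=\{1,\dots,p\}$, $\lambda=n\sqrt L$ and $N=n\vee L\vee T$, where $T$ is
the time horizon. For a matrix $X$, we write $\|X\|$ for the spectral norm,
$\|X\|_\F$ for the Frobenius norm and $\sigma_{\min}(X)$ for the least non-zero
singular value. A square matrix has diagonal part $\diag(X)$ and off-diagonal
part $\off(X)$. For an order-3 tensor $\bB$, the matrix $\cM_s(\bB)$ has its
rows indexed by mode $s$, and $\bB\times_sU$ is the tensor whose mode-$s$
matricization is $U\cM_s(\bB)$. Put $\|\bB\|=\max_s\|\cM_s(\bB)\|$ and
$\sigma_{\min}(\bB)=\min_s\sigma_{\min}(\cM_s(\bB))$, and let $\|\bB\|_\infty$
be the largest absolute entry. Projections are always orthogonal. As in
\citet{wxy}, the numbers $c_{\min}$ and $C_\sigma$ below are absolute
constants, and $a\lesssim b$ means $a\le Cb$ with $C$ depending only on them.

Section~\ref{sec-stat} treats the stationary model and Section~\ref{sec-non}
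the non-stationary one. Section~\ref{sec-dis} discusses the scope of the
argument. The appendices contain all proofs.

\section{Transition tensor estimation under stationarity}\label{sec-stat}

\begin{definition}[AR(1)-MSBM]\label{def-stat}
Let $Z\in\{0,1\}^{n\times K}$ have exactly one $1$ in each row. Let
$\bW,\bM\in[c_{\min},1-c_{\min}]^{K\times K\times L}$, with $c_{\min}>0$, be
symmetric in their first two indices and satisfy $\bW+\bM\le1$ entrywise. Put
\[
\bT=\bW\times_1Z\times_2Z,\qquad \bD=\bM\times_1Z\times_2Z .
\]
The observations $\bA^0,\bA^1,\ldots\in\{0,1\}^{n\times n\times L}$ are
symmetric in their first two indices. Given $\bA^0$, the sequences
$(\bA^t_{i,j,l})_{t\ge0}$, for $i\le j$ and $l\in[L]$, are independent Markov
chains that move from $0$ to $1$ with probability $\bT_{i,j,l}$ and from $1$ to
$0$ with probability $\bD_{i,j,l}$.
\end{definition}

\citet{wxy} start each chain from its stationary law. Our upper bounds hold for
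any $\bA^0$.

\subsection{The online learning algorithm}\label{sec-alg}

We recall the two estimation stages of Algorithm~1 of \citet{wxy}, whose input
is the ranks $(K,r_1,r_2)$. The third stage, clustering, does not affect the
estimated tensors.

\medskip\noindent\textbf{Stage I: Initial estimators.}
Entry by entry, set
\[
\wh\bT^t=\frac{\sum_{s=1}^t\bA^s(1-\bA^{s-1})}{\sum_{s=1}^t(1-\bA^{s-1})},
\qquad
\wh\bD^t=\frac{\sum_{s=1}^t(1-\bA^s)\bA^{s-1}}{\sum_{s=1}^t\bA^{s-1}},
\]
where $0/0$ is any fixed number in $[0,1]$.

\medskip\noindent\textbf{Stage II: Low-rank refinement.}
Let $P_Z,P_W,P_M$ be the projections onto the column spaces of the
\emph{signal matrices}
\[
\cM_1(\bT+\bD),\qquad \cM_3(\bT),\qquad \cM_3(\bD).
\]
At each time $s\in\{1,2,4,\dots\}$, substitute $(\wh\bT^s,\wh\bD^s)$ into each
signal matrix to get a matrix $Y$. Apply a subspace routine to
$\Sigma=YY^\top$, with rank $\rho=K,r_1,r_2$ respectively, to get
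$\wh P_Z,\wh P_W,\wh P_M$. At time $t$, use the most recent projections to
output
\[
\wt\bT^t=\wh\bT^t\times_1\wh P_Z\times_2\wh P_Z\times_3\wh P_W,\qquad
\wt\bD^t=\wh\bD^t\times_1\wh P_Z\times_2\wh P_Z\times_3\wh P_M .
\]

\noindent\textbf{Subspace routines.}
Ordinary PCA returns the projection $\Pi_\rho(\Sigma)$ onto $\rho$ leading left
singular vectors of $\Sigma$. H-PCA with $J$ iterations, the routine of
\citet{wxy}, returns $\Pi_\rho(\Sigma_J)$, where
\[
\Sigma_0=\off(\Sigma),\qquad
\Sigma_{j+1}=\off(\Sigma)+\diag\{\Pi_\rho(\Sigma_j)\Sigma_j\}.
\]
We take any $J\ge\log_2s$ at time $s$. The count printed in \citet{wxy} is
$5\log\{\sigma_{\min}(\Sigma)/p\}$ for a $p\times p$ input. It has to be
amended: it can be negative, and it stays bounded as the noise vanishes, whereas
the theorem of \citet{zcw} used in their proof asks for a count logarithmic in
the signal-to-noise ratio.

\subsection{Theoretical guarantees}

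\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] For each $\bB\in\{\bW,\bM,\bW+\bM\}$, $\rank\cM_1(\bB)=K$. Also
$r_1=\rank\cM_3(\bW)$ and $r_2=\rank\cM_3(\bM)$.
\item[(ii)] The largest and smallest community sizes satisfy
$s_{\max}\le C_\sigma s_{\min}$.
\item[(iii)] For each $\bB\in\{\bW,\bM,\bW+\bM\}$,
$\|\bB\|\le C_\sigma\sigma_{\min}(\bB)$.
\end{enumerate}
\end{assumption}

This is Assumption~1 of \citet{wxy}, less one inequality that we do not need.
Their Theorem~1 states that, with probability at least $1-N^{-c}$,
\begin{align}
\|\wt\bT^t-\bT\|_\F+\|\wt\bD^t-\bD\|_\F\lesssim{}&
\frac1\sigma\bigg(\frac{K\sqrt{(K\vee r)L}\,\log^2N}{t}+\frac{KLn}{t^2}\bigg)
\nonumber\\
&+\sqrt{\frac{(nK+Lr+K^2r)\log N}{t}}+\frac{n\sqrt L}{t},\label{eq-wxy}
\end{align}
where $\sigma=\sigma_{\min}(\bW)\wedge\sigma_{\min}(\bM)$ and $r=r_1\vee r_2$.

Let $X$ be a signal matrix and $P$ the projection onto its column space. Call
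$X$ \emph{admissible for H-PCA} if $P=I$ or
\begin{equation}\label{eq-inc}
\max_iP_{i,i}\cdot\frac{\|X\|^2}{\sigma_{\min}^2(X)}\le\frac1{144}.
\end{equation}
With an unspecified constant in place of $1/144$, this is the incoherence
hypothesis of Theorem~3 of \citet{zcw}, which the proof of \eqref{eq-wxy} in
\citet{wxy} applies to the signal matrices.

\begin{theorem}\label{thm-stat}
Consider Definition~\ref{def-stat} under Assumption~\ref{ass}. Let each
subspace be computed by PCA or, if its signal matrix is admissible, by H-PCA.
For any $t\ge1$ and $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq-main}
\|\wt\bT^t-\bT\|_\F+\|\wt\bD^t-\bD\|_\F
\lesssim\sqrt{\frac{n+L+x}{t}}+\frac{n\sqrt L}{t}.
\end{equation}
All three signal matrices are admissible whenever
$n\wedge L\ge144\,C_\sigma^8/c_{\min}^4$.
\end{theorem}

Take $x=\log N$. For $N\ge2$ the right side of \eqref{eq-main} is at most a
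constant times the second line of \eqref{eq-wxy}, so \eqref{eq-wxy} follows.
There is no restriction on the size of $t$ relative to $n$ and $L$.

Some condition on H-PCA is unavoidable, because the routine discards the
diagonal of its input.

\begin{proposition}\label{prop-hpca}
Let $K=1$ and $L=2$. Let $\wh P_W$ be computed by H-PCA, with an iteration
count and a tie-breaking rule that depend on the data only through
$\off(\Sigma)$ and the singular values of $\Sigma$. For all $n$ and $t$ there
is a stationary model satisfying Assumption~1 of \citet{wxy}, with
$c_{\min}=1/5$ and $C_\sigma=1$, in which
$\P\{\|\wt\bT^t-\bT\|_\F\ge n/8\}\ge1/2$.
\end{proposition}

This covers both the printed iteration count and ours. In these models the
right side of \eqref{eq-wxy} is $O(\sqrt{\log n})$ at $t=T=n$, so
\eqref{eq-wxy} fails for large $n$.

\section{Transition tensor estimation under non-stationarity}\label{sec-non}

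Now let the step from time $s-1$ to time $s$ use tensors $(\bT^s,\bD^s)$, built
as in Definition~\ref{def-stat} from a fixed $Z$ and time-varying
$(\bW^s,\bM^s)$. Let $T\ge3$.

\begin{definition}[Segmentation]\label{def-seg}
Let $V$ be positive and non-increasing, with $V(u/4)\le C_VV(u)$ for all $u>0$.
Times $0=T_0<\dots<T_G=T$ form a segmentation if
\[
\|\bT^s-\bT^u\|_\infty+\|\bD^s-\bD^u\|_\infty\le V(T_g-T_{g-1})
\quad\text{for all } s,u\in(T_{g-1},T_g],\ g\in[G].
\]
For $t\in(T_{g-1},T_g]$ put $m_t=t-T_{g-1}$ and $\epsilon_t=\epsilon(m_t)$,
where
\[
\epsilon(u)=\max\big\{\sqrt{u^{-1}\log N\log T\log\log T},\ V(u)\big\}.
\]
\end{definition}

The condition on $V$ follows from the log--log Lipschitz condition of
\citet{wxy}. We do not need their conditions on monotonicity, segment lengths
or marginal probabilities.

\subsection{The online adaptive learning algorithm}

Algorithm~2 of \citet{wxy} computes the Stage~I estimators
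$(\wh\bT^{t,k},\wh\bD^{t,k})$ from the last $k$ transitions, for $k$ in a grid
$\cG^{(t)}\subset[t]$. The grid contains $1$, and it contains a point of
$[2^j,3\cdot2^{j-1})$ for every $j\ge1$ with $3\cdot2^{j-1}<t$. Hence it meets
$[m/4,m]$ for every $m\in[t]$.

For one edge, let $\ell_u$ be the negative log-likelihood of its last $u$
transitions, and let $(\hat\theta_k,\hat\delta_k)$ be its estimates from window
$k$. The window $k$ is \emph{accepted} if, for every edge and every $u\le k$ in
the grid,
\begin{equation}\label{eq-test}
u^{-1}\big\{\ell_u(\hat\theta_k,\hat\delta_k)
-\ell_u(\hat\theta_u,\hat\delta_u)\big\}\le C_\tau\epsilon(u)^2 .
\end{equation}
The grid is scanned upwards until the first rejection, and $\hat k_t$ is the
last accepted window. Stage~II is then run afresh on
$(\wh\bT^{t,\hat k_t},\wh\bD^{t,\hat k_t})$. Its input ranks are those of the
averages of $\bW^s$ and $\bM^s$ over the selected window.

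\subsection{Theoretical guarantees}

Theorem~4 of \citet{wxy} states that, with probability at least $1-N^{-c}$, the
error $\|\wt\bT^t-\bT^t\|_\F+\|\wt\bD^t-\bD^t\|_\F$ is at most a constant times
\begin{equation}\label{eq-wxy-non}
\sigma^{-1}\big(K\sqrt{(K\vee r)L}\,\epsilon_t^2+KLn\epsilon_t^4\big)
+\sqrt{nK+Lr+K^2r}\,\epsilon_t+n\sqrt L\,\epsilon_t^2 ,
\end{equation}
with $\sigma$ and $r$ the worst values over all window averages. However, drift
has the same block structure as the signal, and projecting does not reduce it.

\begin{proposition}\label{prop-drift}
Let $n\ge2$, $T=n^2$, $K=L=G=1$ and $V(u)=u^{-1/2}$. There are two models
satisfying the hypotheses of Theorem~4 of \citet{wxy}, with $c_{\min}=1/4$,
such that every estimator $\wt\bT^T$ has
$\P\{\|\wt\bT^T-\bT^T\|_\F\ge1/8\}\ge1/3$ in at least one of them.
\end{proposition}

In these models \eqref{eq-wxy-non} at $t=T$ is $n^{-1/2}$ up to logarithmic
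factors, so that bound fails. The missing quantity is the drift across the
window,
\[
D_{t,k}=\frac1k\sum_{s=t-k+1}^t
\big(\|\bT^s-\bT^t\|_\F+\|\bD^s-\bD^t\|_\F\big).
\]

\begin{theorem}\label{thm-non}
Fix a segmentation. Suppose that the average of $(\bW^s,\bM^s)$ over each window
satisfies Assumption~\ref{ass}, with admissible signal matrices wherever H-PCA
is used. Let $C_\tau$ be a large enough constant. With probability at least
$1-1/N$, for all $t\in[T]$, we have $\hat k_t\ge m_t/4$ and
\begin{align}
\|\wh\bT^{t,\hat k_t}-\bT^t\|_\infty+\|\wh\bD^{t,\hat k_t}-\bD^t\|_\infty
&\lesssim\epsilon_t,\label{eq-non-entry}\\
\|\wt\bT^t-\bT^t\|_\F+\|\wt\bD^t-\bD^t\|_\F
&\lesssim\sqrt{\frac{n+L+\log N}{m_t}}+\frac{n\sqrt L}{m_t}+D_{t,\hat k_t}.
\label{eq-non-frob}
\end{align}
Here the constants may also depend on $C_V$ and $C_\tau$.
\end{theorem}

Inequality \eqref{eq-non-entry} is the entrywise theorem in Appendix~D.2 of
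\citet{wxy}. The first two terms of \eqref{eq-non-frob} are at most a constant
times \eqref{eq-wxy-non}. If the selected window lies in the current segment,
then $D_{t,\hat k_t}\le n\sqrt L\,V(m_t)$.

\section{Discussion}\label{sec-dis}

The proof is short because Assumption~\ref{ass} is strong. A tensor whose
entries are bounded below has a leading singular value comparable to its
Frobenius norm. A bounded condition number then makes all non-zero singular
values that large, and so bounds $K$ and $r$. In this regime H-PCA is not needed
to reach the rate \eqref{eq-wxy}. For sparse or ill-conditioned models, which
the assumptions exclude, our bound on the quadratic term would be wasteful, and
we expect the finer tools of \citet{zcw} to be needed.

\appendix
\section*{Appendices}

In the proofs of upper bounds we condition on $\bA^0$. Write
$\|\xi\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|\xi|^q)^{1/q}$. The proof of
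Theorem~\ref{thm-stat} relies on the following textbook facts; see \citet{ver}
for sub-Gaussian variables and nets.
\begin{enumerate}
\item[(F1)] (Azuma--Hoeffding.) A sum $R$ of $t$ martingale differences bounded
by $1$ has $\P\{|R|>y\}\le2e^{-y^2/(2t)}$, and so
$\|R\|_{\psi_2}\lesssim\sqrt t$.
\item[(F2)] (Hoeffding.) If the $\xi_i$ are independent and centered with
$\|\xi_i\|_{\psi_2}\le a$, then
$\P\{|\sum_ic_i\xi_i|>y\}\le2\exp\{-y^2/(Ca^2\sum_ic_i^2)\}$.
\item[(F3)] A $d$-dimensional Euclidean space contains a set of at most $5^d$
unit vectors $v$ such that $\|w\|\le2\max_v\langle w,v\rangle$ for all $w$.
\item[(F4)] If $\rank G\le\rho$, the $(\rho+1)$th singular value of any $H$ is
at most $\|H-G\|$. Projections $P,P'$ of equal rank satisfy
$\|P'-P\|=\|(I-P')P\|\le1$.
\end{enumerate}

\section{Technical details for results in Section~\ref{sec-stat}}

\subsection{Additional results}\label{app-lem}

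The three lemmas concern the signal, the noise and the subspace routines. They
are proved in Appendix~\ref{app-lem-proofs}.

\begin{lemma}\label{lem-signal}
Let Assumption~\ref{ass} hold and put $\kappa=c_{\min}/C_\sigma^2$. Every signal
matrix $X$ satisfies
\[
\kappa\lambda\le\sigma_{\min}(X)\le\|X\|_\F\le\lambda,\qquad
\rank X\le\kappa^{-2}.
\]
If $X$ has $p\ge144\kappa^{-4}$ rows, then \eqref{eq-inc} holds.
\end{lemma}

\begin{lemma}\label{lem-noise}
Let $\bE$ be $\wh\bT^t-\bT$ or $\wh\bD^t-\bD$, and let $\cP$ be a non-random
projection of $\R^{n\times n\times L}$ of rank $d\ge1$. For any $x>0$, with
probability at least $1-e^{-x}$,
\[
\|\cP\bE\|_\F\lesssim\sqrt{(d+x)/t}+\lambda/t .
\]
\end{lemma}

\begin{lemma}\label{lem-pca}
Let $X$ have rank $\rho$, and let $P$ be the projection onto its column space.
Let $\Sigma$ be symmetric, and put $\gamma=\sigma_{\min}^2(X)$ and
$z=\|\Sigma-XX^\top\|_\F$. The output $\wh P$ of PCA satisfies
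$\|\wh P-P\|\le2z/\gamma$. If $X$ is admissible, the output of H-PCA satisfies
$\|\wh P-P\|\le16z/\gamma+2^{-J}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm-stat}}\label{app-main}

\begin{proof}
The last assertion is part of Lemma~\ref{lem-signal}. Let $\eta$ be the right
side of \eqref{eq-main}. The left side is at most $4\lambda$, since the
estimators are projections of tensors with entries in $[0,1]$. We may therefore
assume $\eta\le\lambda$. We apply Lemma~\ref{lem-noise} a bounded number of
times, at time $t$ and at the last update time $s>t/2$. The union bound adds a
constant to $x$, which is absorbed by $n+L$.

\medskip\noindent\textbf{Step 1: Subspaces.}
Let $X$ be a signal matrix, with $p\le n+L$ rows, and let $Y=X+E$ be its
estimate at time $s$. Let $Q$ be the projection onto the row space of $X$. The
map $E\mapsto EQ$ is a non-random projection of rank $p\rank X\lesssim n+L$, by
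Lemma~\ref{lem-signal}. Apply Lemma~\ref{lem-noise} to this map and to the
identity, which has rank $\lambda^2$:
\[
\|EQ\|_\F\lesssim\eta,\qquad
\|E\|_\F^2\lesssim\lambda^2/t+\eta^2\le2\lambda\eta .
\]
Since $EX^\top=EQX^\top$,
\[
\|YY^\top-XX^\top\|_\F\le2\|X\|\,\|EQ\|_\F+\|E\|_\F^2\lesssim\lambda\eta .
\]
In Lemma~\ref{lem-pca} we have $\gamma\ge\kappa^2\lambda^2$ and
$2^{-J}\le2/t\le2\eta/\lambda$. Hence each of the three estimated projections
satisfies $\|\wh P-P\|\lesssim\eta/\lambda$.

\medskip\noindent\textbf{Step 2: Tensors.}
Let $\cP=P_Z\otimes P_Z\otimes P_W$ and
$\wh\cP=\wh P_Z\otimes\wh P_Z\otimes\wh P_W$ act on $\R^{n\times n\times L}$.
Changing one factor at a time gives $\|\wh\cP-\cP\|\lesssim\eta/\lambda$. By
Assumption~\ref{ass}(i), the range of $P_Z$ is the column space of $Z$. Thus
$\cP\bT=\bT$, and
\[
\wt\bT^t-\bT=(\wh\cP-\cP)\wh\bT^t+\cP(\wh\bT^t-\bT).
\]
The first term has Frobenius norm $\lesssim\eta$ because
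$\|\wh\bT^t\|_\F\le\lambda$. So does the second, by Lemma~\ref{lem-noise},
because $\rank\cP=K^2r_1\le\kappa^{-6}$. The same argument applies to $\bD$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-hpca}}

\begin{proof}
Consider the stationary models with $\bW=\bM=w$ and with $\bW=\bM=w'$, where
$w=(1/5,2/5)$ and $w'=(2/5,1/5)$. Every matricization has rank one, so the
assumptions hold with $C_\sigma=1$. Exchanging the layers turns one model into
the other. It changes neither the off-diagonal part nor the singular values of
the symmetric $2\times2$ matrix $\Sigma$. Hence $\wh P_W$ has the same law in
both models.

Let $v$ be a unit vector in the kernel of $\wh P_W$. Each fiber
$\wt\bT^t_{i,j,:}$ is orthogonal to $v$. The error is therefore at least
$n|\langle v,w\rangle|$ in the first model and $n|\langle v,w'\rangle|$ in the
second. Now
\[
\langle v,w\rangle^2+\langle v,w'\rangle^2=(5+8v_1v_2)/25\ge1/25>2/8^2 .
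\]
So one of the events $\{|\langle v,w\rangle|\ge1/8\}$ and
$\{|\langle v,w'\rangle|\ge1/8\}$ has probability at least $1/2$ under the
common law.
\end{proof}

\subsection{Proofs for Appendix~\ref{app-lem}}\label{app-lem-proofs}

\subsubsection{Proof of Lemma~\ref{lem-signal}}

\begin{proof}
Let $\bB\in\{\bW+\bM,\bW,\bM\}$ be the tensor underlying $X$. Its $K^2L$ entries
are at least $c_{\min}$. Testing a matricization against constant unit vectors
gives $\|\bB\|\ge c_{\min}K\sqrt L$, and so
$\sigma_{\min}(\bB)\ge c_{\min}K\sqrt L/C_\sigma$. The matrix $X$ is
$Z\cM_1(\bB)(Z\otimes I_L)^\top$ or $\cM_3(\bB)(Z\otimes Z)^\top$. Here
$Z^\top Z$ is diagonal, with entries at least $s_{\min}\ge n/(C_\sigma K)$.
Thus $X$ has the rank of the corresponding matricization of $\bB$, and
$\sigma_{\min}(X)\ge s_{\min}\sigma_{\min}(\bB)\ge\kappa\lambda$.

The $\lambda^2$ entries of $X$ lie in $[0,1]$, so
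$\kappa^2\lambda^2\rank X\le\|X\|_\F^2\le\lambda^2$ and
$(XX^\top)_{i,i}\le\lambda^2/p$. Since $\kappa^2\lambda^2P\preceq XX^\top$, we
get $P_{i,i}\le1/(\kappa^2p)$. The left side of \eqref{eq-inc} is therefore at
most $1/(\kappa^4p)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem-noise}}

\begin{proof}
Exchanging the states $0$ and $1$ exchanges $\bT$ and $\bD$, so we take
$\bE=\wh\bT^t-\bT$.

\medskip\noindent\textbf{Step 1: One edge.}
Let an edge have path $(a_s)$, parameters $(\theta,\delta)$ and error
$\zeta=\hat\theta-\theta\in[-1,1]$. The variables
$\xi_s=a_s-\theta-(1-\theta-\delta)a_{s-1}$ are martingale differences bounded
by $1$. With sums over $s\in[t]$, put
\[
S=\sum(1-a_{s-1}),\qquad R_1=\sum(1-a_{s-1})\xi_s,\qquad R_2=\sum\xi_s .
\]
Then $R_1=S\zeta$, also when $S=0$, and
$R_2=a_t-a_0+t\delta-(\theta+\delta)S$. Multiplying the second equation by
$\zeta$ and using the first gives
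\begin{equation}\label{eq-key}
t\delta\,\zeta=(\theta+\delta)R_1+\zeta\,(R_2+a_0-a_t).
\end{equation}
As $|\zeta|\le1$, we get $c_{\min}t|\zeta|\le|R_1|+|R_2|+1$, and (F1) yields
$\|\zeta\|_{\psi_2}\lesssim t^{-1/2}$. Next take expectations in
\eqref{eq-key}. Since $\E R_1=0$ and $\E R_2^2\le t$, the Cauchy--Schwarz
inequality gives
\[
c_{\min}t\,|\E\zeta|\le(\E\zeta^2)^{1/2}(\sqrt t+1)\lesssim1 .
\]
Hence $\|\E\bE\|_\F\lesssim\lambda/t$.

\medskip\noindent\textbf{Step 2: All edges.}
If $\|\mathbf V\|_\F=1$, then $\langle\bE-\E\bE,\mathbf V\rangle$ is a linear
combination of the independent variables $\zeta-\E\zeta$, one for each $i\le j$
and $l$. Its squared coefficients sum to at most $2$. Apply (F2) to each
$\mathbf V$ in the set that (F3) provides for the range of $\cP$:
\[
\P\{\|\cP(\bE-\E\bE)\|_\F>2y\}\le2\cdot5^d\exp(-ty^2/C).
\]
Take $y$ to be a large constant times $\sqrt{(d+x)/t}$, and add
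$\|\E\bE\|_\F$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem-pca}}

\begin{proof}
Let $G=XX^\top$. For a symmetric matrix $H$, put $h=\|H-G\|$ and
$\wh P=\Pi_\rho(H)$. By (F4), $\|(I-\wh P)H\|\le h$. Therefore
\begin{equation}\label{eq-dk}
\|(I-\wh P)G\|\le2h,\qquad\|\wh P-P\|=\|(I-\wh P)P\|\le2h/\gamma .
\end{equation}
Taking $H=\Sigma$ settles the case of PCA.

For H-PCA the claim is trivial if $P=I$ or $z>\gamma/16$, so assume
\eqref{eq-inc} and $z\le\gamma/16$. Let $\mu=\max_i\|Pe_i\|$, where the $e_i$
are the standard basis vectors. Then $\mu^2\|G\|\le\gamma/144$, and in
particular $\mu\le1/12$. Write
\[
\wh PH-G=\wh P(H-G)-(I-\wh P)GP .
\]
By \eqref{eq-dk}, the $i$th diagonal entry of this matrix has absolute value at
most
\[
\|\wh Pe_i\|\,h+2h\|Pe_i\|\le(3\mu+2h/\gamma)h .
\]
Also $\|\off(\Sigma-G)\|\le z$ and $G_{i,i}\le\mu^2\|G\|$. So the distances
$h_j=\|\Sigma_j-G\|$ satisfy
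\[
h_0\le z+\gamma/144\le\gamma/8,\qquad
h_{j+1}\le z+(1/4+2h_j/\gamma)h_j .
\]
By induction, $h_j\le\gamma/8$ and $h_{j+1}\le z+h_j/2$ for all $j$. Thus
$h_J\le2z+2^{-J}\gamma/8$, and \eqref{eq-dk} with $H=\Sigma_J$ completes the
proof.
\end{proof}

\section{Technical details for results in Section~\ref{sec-non}}

We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$. For the divergence
between Bernoulli laws we use
\begin{equation}\label{eq-kl}
2(a-b)^2\le\kl(a,b)\le\frac{(a-b)^2}{b(1-b)} .
\end{equation}
These inequalities, and Le Cam's two-point argument used next, are in Chapter~2
of \citet{tsy}.

\subsection{Proof of Proposition~\ref{prop-drift}}

\begin{proof}
Let the initial edges be independent Bernoulli$(1/2)$ variables. In the first
model, $\bW^s=\bM^s=1/4$ for all $s$. The second differs only in that
$\bW^T=1/4+1/(4n)$. Both have a single segment, with monotone parameters that
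vary by less than $V(T)=1/n$. The marginal probabilities equal $1/2$ before
time $T$, and all connectivity tensors are positive scalars. So the hypotheses
hold.

The two values of $\bT^T$ are at Frobenius distance $1/4$. The two laws differ
only in the last transition of the edges that are absent at time $T-1$. By
\eqref{eq-kl}, their divergence is at most
$n^2\cdot\frac12\cdot\frac{16}3\cdot(4n)^{-2}=1/6$, so their total variation
distance is less than $1/3$. The events that $\wt\bT^T$ is at distance less than
$1/8$ from each of the two targets are disjoint. Their probabilities under the
respective models therefore sum to at most $4/3$, and one of them is at most
$2/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-non}}

\begin{proof}
For an edge with path $(a_s)$ and parameters $(\theta_s,\delta_s)$, the
martingale differences are now
$\xi_s'=a_s-\theta_s-(1-\theta_s-\delta_s)a_{s-1}$. Sums run over
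$s\in(t-k,t]$. Put $S_k=\sum(1-a_{s-1})$ and $m=m_t$. Note that
$\epsilon(\cdot)$ is non-increasing and $\epsilon(u)^2\gtrsim u^{-1}\log N$.

\medskip\noindent\textbf{Step 1: Window selection.}
By (F1) and a union bound over at most $N^5$ choices of edge, $t$ and $k$, with
probability at least $1-1/(2N)$ all sums $\sum\xi_s'$ and $\sum a_{s-1}\xi_s'$
have absolute value $\lesssim\sqrt{k\log N}$. We work on this event. Call $k$
\emph{long} if $k\ge C_1\log N$, for a large constant $C_1$.

At each step, each state has conditional probability at least $c_{\min}$. So
$S_k$ and $k-S_k$ are at least $c_{\min}k/2$ when $k$ is long. Moreover
\[
\hat\theta_k=S_k^{-1}\sum(1-a_{s-1})\theta_s+S_k^{-1}\sum(1-a_{s-1})\xi_s' .
\]
The first term is a weighted average of the $\theta_s$, and the second is
$O(\sqrt{k^{-1}\log N})$. The same holds for $\hat\delta_k$. Consequently
$\hat\theta_k,\hat\delta_k\in[c_{\min}/2,1-c_{\min}/2]$ for long $k$, and
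\begin{equation}\label{eq-inseg}
|\hat\theta_k-\theta_t|+|\hat\delta_k-\delta_t|\lesssim\epsilon(k)
\quad\text{for all }k\le m .
\end{equation}
If $k$ is not long, \eqref{eq-inseg} is trivial because $\epsilon(k)\gtrsim1$.

The left side of \eqref{eq-test} equals
\begin{equation}\label{eq-stat}
\frac{S_u}{u}\kl(\hat\theta_u,\hat\theta_k)
+\frac{u-S_u}{u}\kl(\hat\delta_u,\hat\delta_k).
\end{equation}
Let $u\le k\le m$. If $k$ is long, this is $\lesssim\epsilon(u)^2$ by
\eqref{eq-kl} and \eqref{eq-inseg}. If not, the same bound follows from
\[
0\le\ell_u(\hat\theta_u,\hat\delta_u)\le\ell_u(\hat\theta_k,\hat\delta_k)
\le\ell_k(\hat\theta_k,\hat\delta_k)
\le\ell_k(\tfrac12,\tfrac12)=k\log2\lesssim\log N .
\]
For large $C_\tau$, every grid point $k\le m$ is therefore accepted. Hence
$\hat k_t\ge u$ for some grid point $u\in[m/4,m]$.

If this $u$ is long, then \eqref{eq-test} with $k=\hat k_t$, \eqref{eq-stat} and
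the lower bound in \eqref{eq-kl} give
$|\hat\theta_{\hat k_t}-\hat\theta_u|+|\hat\delta_{\hat k_t}-\hat\delta_u|
\lesssim\epsilon(u)$. Otherwise this bound is trivial. Together with
\eqref{eq-inseg} and $\epsilon(u)\lesssim\epsilon(m)$, it proves
\eqref{eq-non-entry}.

\medskip\noindent\textbf{Step 2: Refinement.}
Fix $t$ and a non-random $k\in[t]$. For each edge let $(\theta,\delta)$ be the
window averages of its parameters, and put
$b=k^{-1}\sum(|\theta_s-\theta|+|\delta_s-\delta|)$. By the triangle inequality,
the tensor of the numbers $b$ has Frobenius norm at most $2D_{t,k}$.

Identity \eqref{eq-key} is purely algebraic. It therefore holds on the window,
with length $k$, with $\zeta=\hat\theta_k-\theta$ and with $\xi_s$ defined from
$(\theta,\delta)$. Define $\zeta'$ so that $k\delta\zeta'$ is its right side
with $\xi_s'$ in place of $\xi_s$ in $R_1$ and $R_2$. Since
$|\xi_s-\xi_s'|\le|\theta_s-\theta|+|\delta_s-\delta|$, we have
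$|\zeta-\zeta'|\lesssim b$. As in Step~1 of the proof of
Lemma~\ref{lem-noise},
\[
\|\zeta'\|_{\psi_2}\lesssim k^{-1/2},\qquad
|\E\zeta'|\lesssim k^{-1/2}(\E\zeta^2)^{1/2}\lesssim k^{-1}+b .
\]
So each $\zeta$ always lies within $C(k^{-1}+b)$ of $\zeta'-\E\zeta'$, and these
centered variables are independent across edges. Step~2 of that proof now gives
Lemma~\ref{lem-noise} for the window-averaged tensors, with the bound
$\sqrt{(d+x)/k}+\lambda/k+D_{t,k}$.

The argument of Appendix~\ref{app-main} then applies to the window averages,
with $k$ in place of $t$ and
\[
\eta=\sqrt{(n+L+x)/k}+\lambda/k+D_{t,k}.
\]
Passing from the window averages to $(\bT^t,\bD^t)$ adds at most $D_{t,k}$ to
the error. Take $x=4\log N$ and a union bound over the at most $N^2$ pairs
$(t,k)$. The failure probability is at most $N^{-2}\le1/(2N)$. The resulting
bound holds in particular at $k=\hat k_t\ge m/4$, which proves
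\eqref{eq-non-frob}.
\end{proof}

\end{document}
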